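# Streaming Top-$k$ Arm Identification with a Hard Budget and the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of $\varepsilon$-top-$k$ arms in one pass over a stream of $n$ arms with a single-arm memory. Jin, Huang, Tang and Xiao solved this problem with confidence $1-\delta$ using $O(\frac{n}{\varepsilon^2}\ln\frac k\delta)$ pulls in expectation.

We first give an algorithm that needs none of $n,k,\varepsilon,\delta$. It takes a budget per arm, meets it on average over every prefix of every run, and ranks all the arms. For every $k$, $\varepsilon$ and $\delta$, a total budget of $(1+o(1))\frac{n}{\varepsilon^2}\ln\frac k\delta$ makes the first $k$ positions of the ranking $\varepsilon$-correct with probability $1-\delta$. The constant $1$ cannot be improved.

Second, when the $k$ arms may be returned in any order, we reduce the number of pulls to
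$$(1+o(1))\,\frac n{\varepsilon^2}\,\max\Big\{\ln\frac1\delta,\ \frac12\ln\frac k\delta\Big\}.$$
We prove a matching lower bound when $\delta$, $k/n$ and $n\varepsilon$ tend to zero. The method also covers average regret and matroid constraints.

## 1. Introduction

In streaming pure exploration, alternatives are tested one after another, and the best few must be named at the end. The most restrictive version allows a *single-arm memory*: an arm can be pulled only until the next arm arrives. This describes a hiring process with one interview per applicant, or a production line that is set up once per design. The order of the sample complexity in this model is known. We ask what its leading term is, whether it can be attained in every run, and how much the algorithm must be told in advance.

The stream consists of $n$ arms in an arbitrary fixed order. Rewards are independent and lie in $[0,1]$. Arm $i$ has mean $\mu_i$, and $\mu_{(j)}$ is the $j$-th largest mean. As in earlier work, memory counts arms, not statistics or arm indices. Throughout, $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$, and
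$$L=\ln(k/\delta).$$

**(Problem 1) Streaming $\varepsilon$-KAI.** With probability at least $1-\delta$, return $k$ arms whose means are all at least $\mu_{(k)}-\varepsilon$.

**(Problem 2) Streaming ordered $\varepsilon$-KAI.** With probability at least $1-\delta$, return distinct arms $\pi(1),\dots,\pi(k)$ with $\mu_{\pi(j)}\ge\mu_{(j)}-\varepsilon$ for every $j\le k$.

A solution to Problem 2 also solves Problem 1. For $k=1$, both are $\varepsilon$-best arm identification ($\varepsilon$-BAI).

| Problem | Algorithm | Arm memory | Pulls, in units of $n/\varepsilon^2$ |
|---|---|---|---|
| $\varepsilon$-BAI | Assadi & Wang (2020) | $O(\log^*n)$ | $O(L)$ |
| $\varepsilon$-BAI, $n\ge1/\delta$ | Hassidim et al. (2020) | $n$ | $(\frac12+o(1))L$ |
| $\varepsilon$-KAI | Jin et al. (2021) | 1 | $O(L)$ expected, at least $32L$ |
| Ordered $\varepsilon$-KAI | **Theorem 1** | 1 | $(1+o(1))L$ |
| $\varepsilon$-KAI | **Theorem 2** | 1 | $(1+o(1))\max\{\ln\frac1\delta,\frac L2\}$ |
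| $\varepsilon$-KAI, $n\varepsilon\ge L^3$ | **Theorem 2** | 1 | $(\frac12+o(1))L$ |

*Table 1. The last three bounds hold in every run. Theorem 3 shows that none of their leading constants can be lowered.*

### 1.1 State of the Art

**Streaming $\varepsilon$-BAI.** Assadi & Wang (2020) introduced the model and obtained the optimal order of pulls with $O(\log^*n)$ stored arms; see also Maiti et al. (2021). Falahatgar et al. (2020) visit each arm once, but assume a random arrival order. Jin et al. (2021) removed that assumption.

**Streaming $\varepsilon$-KAI.** The closest work is the main theorem of Jin et al. (2021), which gives $O(nL/\varepsilon^2)$ expected pulls with a single-arm memory for every $k$. They remark that it extends to the ordered problem. Their sampling rule depends on $k$, $\varepsilon$ and $\delta$, and it pulls every arm at least $32L/\varepsilon^2$ times. We know of no later improvement for general $k$.

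**Leading constants.** With all arms in memory and $k=1$, Hassidim et al. (2020) approach $\frac n{2\varepsilon^2}\ln\frac1\delta$ pulls for small $\delta$ and $n\ge1/\delta$. They prove a matching lower bound for elimination algorithms.

### 1.2 Our Contributions

**Streaming ordered $\varepsilon$-KAI.** Theorem 1 strengthens the theorem of Jin et al. in three ways. The bound on pulls holds in every run, one sampling rule serves all $(k,\varepsilon,\delta)$, and the leading constant is $1$. The cost is $O(\sqrt m\log n)$ additional counters, where $m$ is the budget per arm.

**Streaming $\varepsilon$-KAI.** Theorems 2 and 3 determine the leading term of the sample complexity when $\delta$, $\varepsilon$ and $k/n$ are small, and either $n\varepsilon\to0$ or $n\varepsilon\ge L^3$. In the first regime, returning $k\le1/\delta$ arms costs asymptotically no more than returning one. In the same regime, with $n\ge 1/\delta$, a single-arm memory needs twice as many pulls for $\varepsilon$-BAI as the algorithm of Hassidim et al.

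**Extensions.** Theorem 4 gives single-pass bounds for average regret and for matroid bases. Their orders match those known with unrestricted memory.

## 2. Single-Arm-Memory Algorithm for Ordered $\varepsilon$-KAI

### 2.1 High Level Overview

Suppose we pull every arm $m$ times and round its empirical mean to a grid of *cells* of width $1/\sqrt m$. Any fixed arm is then estimated well. However, the arm in the highest occupied cell may be overestimated by order $\sqrt{\ln n}$ cells. An estimate is unreliable when its cell is rarely hit compared with the cells around it. We detect this online with two operations.

1. **Depositing.** Every estimate adds a small amount of *credit* to every cell. The amount decays geometrically with distance.
2. **Settling.** An arm that lands in a cell with little credit *settles* there. An arm that lands in a cell with much credit will probably spend one unit and be estimated again with twice as many pulls.

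Credit is the only way to obtain extra pulls, so the budget is never exceeded. Hoeffding tails decay faster than the deposits, so a cell tends to collect credit well before a distant arm lands in it by accident. This gives the following property, made precise in Lemma 2.

**Property 1.** For every cell and every $r$, the $r$-th arm to settle in that cell has essentially the same error tail as a single arm chosen in advance.

Paying for tests from an accumulated budget is an idea of Assadi & Wang (2020). Giving geometrically more pulls to geometrically fewer arms goes back to Even-Dar et al. (2002). The link between selection bias and the local density of estimates is familiar from Tweedie's formula (Efron, 2011).

### 2.2 The Algorithm

The inputs are an integer $m\ge1$ and an overhead $\eta\in(0,1]$. Put
$$\rho=\eta/12,\qquad \beta=16/\rho,\qquad B=4\beta .$$
The cells are the integers $0,\dots,\lceil\sqrt m\rceil$. Each level $\ell\ge0$ has a credit $g_\ell(z)$ for each cell $z$, initially zero.

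> **Algorithm 1: Streaming ranking.** For each arriving arm $i$, set $\ell=0$ and repeat the following *step* until the arm settles.
>
> 1. Pull arm $i$ afresh $2^\ell m$ times. Let $z$ be the integer nearest to $\sqrt m$ times the mean of these rewards.
> 2. With probability $\min\{1,2^{1-g_\ell(z)}\}$, the arm settles with *score* $\theta_i=z$. Otherwise, subtract $1$ from $g_\ell(z)$.
> 3. In either case, add $\rho\,2^{-|y-z|}$ to $g_\ell(y)$ for every cell $y$. Then increase $\ell$ by $1$.
>
> Return the ranking $\pi$ by decreasing score, with ties going to the earlier arm.

If only the first $k$ positions are wanted, only $k$ arm indices need to be kept.

### 2.3 The Analysis

Write $x_+=\max\{x,0\}$.

**Theorem 1.** *In every run and for every $t$, Algorithm 1 makes at most $(1+\eta)mt$ pulls on the first $t$ arms. There is an absolute constant $C$ such that, for all $k\le n$ and $\varepsilon>0$,*
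$$\Pr\big(\mu_{\pi(j)}<\mu_{(j)}-\varepsilon\text{ for some }j\le k\big)\le\frac C\eta\,k(1+\ln k)\,e^{-(\varepsilon\sqrt m-4)_+^2}.$$
*In particular, ordered $\varepsilon$-KAI can be solved in one pass with a single-arm memory and at most $(1+O(L^{-1/2}))\,nL/\varepsilon^2$ pulls in every run.*

We measure means in cells, so $\nu_i=\sqrt m\,\mu_i$ and $\nu_{(j)}=\sqrt m\,\mu_{(j)}$. Fix an ordering of the arms by decreasing mean, and let $I^*$ be its first $k$ arms. Define
$$\psi(x)=e^{-2(x-1)_+^2},\qquad \varphi(x)=1/\psi(|x|).$$
Direct calculation gives
$$\sum_{j\ge0}\psi(x+j)\le3\psi(x)\quad(x\ge0),\qquad\quad \psi(x)\psi(y)\le e^{-(x+y-2)_+^2}.\tag{1}$$

Draw the rewards for all levels in advance. Let $Z_{i,\ell}$ be the cell in which arm $i$ would land at level $\ell$, and let $U_i=\sup_\ell|Z_{i,\ell}-\nu_i|$. The $U_i$ are independent, and $|\theta_i-\nu_i|\le U_i$.

**Lemma 1.** *For all $x$, $\Pr(U_i\ge x)\le4\psi(x)$.*

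*Proof.* We may assume $x\ge1$. Put $u=e^{-2(x-1/2)^2}\le e^{-1/2}\psi(x)$. By Hoeffding's inequality, the probability is at most $2\sum_\ell u^{2^\ell}\le2u/(1-u)\le4\psi(x)$. ∎

We say that the $r$-th arm to settle in cell $z$ takes the *seat* $\sigma=(z,r)$. The *error* of the seat is $E_\sigma=z-\nu_i$ if arm $i$ takes it, and $E_\sigma=0$ if no arm does.

**Lemma 2.**

*(a) For every fixed finite set $A$ of seats, $\mathbb E\prod_{\sigma\in A}\varphi(E_\sigma)\le B^{|A|}$.*

*(b) For every seat $\sigma$ and arm $i$,*
$$\mathbb E\big[\varphi(E_\sigma)\mathbf 1\{i\text{ does not take }\sigma\}\mid(Z_{i,\ell})_{\ell\ge0}\big]\le2B.$$

*Proof.* (a) A credit is decreased only when it exceeds $1$, so credits stay nonnegative. Hence
$$V(z):=2\beta+\sum_{\ell\ge0}\beta_\ell\,2^{-g_\ell(z)}\in[B/2,B],\qquad\text{where }\beta_\ell=2^{-\ell}\beta .$$
Call a seat *open* if it is the next one to be taken in its cell. Give $\sigma=(z,r)\in A$ the factor $\varphi(E_\sigma)$ if it is taken, $V(z)$ if it is open, and $B$ otherwise. Let $M$ be the product of these factors.

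Initially $M\le B^{|A|}$, and at the end $M\ge\prod_{\sigma\in A}\varphi(E_\sigma)$. The number of steps is bounded, by the budget argument in the proof of Theorem 1 below. It therefore suffices to show that $M$ is a supermartingale.

Condition on the past, and consider a step at level $\ell$ by an arm of scaled mean $\nu$. Let $Z$ be the cell in which it lands, and let $q_y=2^{-g_\ell(y)}$. Put $t_y=\beta_\ell q_y/V(y)\le1$ if the open seat of cell $y$ is in $A$, and $t_y=0$ otherwise. Suppose $Z=z$.

*Other cells.* For $0\le w\le1$ we have $1-2^{-w}\ge w/2$. So the deposit multiplies the factors of a cell $y\ne z$ by at most $1-\frac\rho2t_y2^{-|y-z|}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the product of these multipliers is at most
$$1-\frac\rho4\sum_{y\ne z}t_y2^{-|y-z|}.\tag{2}$$

*The cell $z$.* Suppose its open seat is in $A$. The arm settles with a probability $p\in[q_z,2q_z]$. If it does not settle, $q_z$ at most doubles, so $V(z)$ grows by at most $\beta_\ell q_z\le\beta p$. The expected new factor of this seat is therefore at most
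$$p\,\varphi(z-\nu)+(1-p)V(z)+\beta p\le V(z)+2q_z(\varphi(z-\nu)-\beta)_+ .$$
A seat that becomes open cannot increase its factor. So, whether or not the open seat is in $A$, the expected multiplier from cell $z$ is at most
$$1+\frac{2t_z}{\beta_\ell}(\varphi(z-\nu)-\beta)_+ .\tag{3}$$

Multiply (2) and (3), drop the nonpositive cross term, and average over $Z$. The result is at most $1$ provided that, for every cell $y$,
$$\frac2{\beta_\ell}\Pr(Z=y)\,(\varphi(y-\nu)-\beta)_+\le\frac\rho4\,\mathbb E\big[2^{-|y-Z|}\mathbf 1\{Z\ne y\}\big].\tag{4}$$
Let $d=|y-\nu|$. If $d\le2$, the left side is zero because $\beta>e^2$. If $d>2$, Hoeffding's inequality gives
$$\Pr(Z=y)\le e^{-2^{\ell+1}(d-1/2)^2}\le2^{-\ell}e^{-2(d-1/2)^2},$$
so the left side is at most $\frac2\beta e^{3/2-2d}\le2^{-d}/\beta$. Also $|Z-\nu|\le3/2$ with probability at least $1-2e^{-2}$. Thus the right side is at least
$$\tfrac\rho4(1-2e^{-2})2^{-d-3/2}\ge\tfrac\rho{16}2^{-d}=2^{-d}/\beta .$$
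This proves (4).

(b) Take $A=\{\sigma\}$, and set $M=0$ if arm $i$ takes $\sigma$. The steps of the other arms remain supermartingale steps after conditioning on $(Z_{i,\ell})_\ell$. The factor of an untaken seat always lies in $[B/2,B]$, so the whole visit of arm $i$ at most doubles $M$. ∎

*Proof of Theorem 1.* **Budget.** At any time during the first $t$ arms, let $n_\ell$ be the number of steps made so far at level $\ell$. Each of them deposits at most $3\rho$, and each step at level $\ell+1$ has consumed one unit at level $\ell$. Hence $n_{\ell+1}\le3\rho n_\ell$ and $n_\ell\le(3\rho)^\ell t$. No level above $\log_4t$ is used, and the number of pulls is at most $mt/(1-6\rho)\le(1+\eta)mt$.

**Correctness.** Put $\Delta=\varepsilon\sqrt m$ and $p=e^{-(\Delta-4)_+^2}$. We may assume $\Delta>4$ and $kp\le1$, since the bound is trivial otherwise.

Suppose position $j\le k$ fails. Let $(z,r)$ be the seat of $\pi(j)$, and let $x=\nu_{(j)}-z$. Then $r\le k$ and $E_{z,r}>\Delta-x$. Exactly $j-r$ arms have score above $z$. So at least $r$ of the $j$ best arms have score at most $z$. Each such arm $i$ satisfies
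$$i\ne\pi(j),\qquad U_i\ge\nu_i-z\ge x.\tag{5}$$

*Case 1: $x<0$.* Sum over $j,r\le k$ and $z>\nu_{(j)}$. By Lemma 2(a), Markov's inequality and (1), this case has probability at most $3Bk^2\psi(\Delta)\le3Bkp$.

*Case 2: $x\ge\Delta$.* By (5) and Lemma 1, this case has probability at most $4k\psi(\Delta)\le4kp$.

*Case 3: $0\le x<\Delta$.* By (5), the terms with $u=\lfloor x\rfloor$ make the following sum at least $1$:
$$T=\sum_{u=0}^{\lfloor\Delta\rfloor}\sum_{r=1}^k\frac1r\sum_{i\in I^*}\ \sum_{z\le\nu_i-u}\mathbf 1\{U_i\ge\nu_i-z\}\,\mathbf 1\{E_{z,r}>\Delta-u-1,\ i\text{ does not take }(z,r)\}.$$
Given $(Z_{i,\ell})_\ell$, the second indicator has expectation at most $2B\psi(\Delta-u-1)$ by Lemma 2(b). By Lemma 1 and (1), the expectations of the first indicator sum over $z$ to at most $12\psi(u)$. Using (1) again,
$$\mathbb ET\le24Bk(1+\ln k)(\Delta+1)e^{-(\Delta-3)^2}\le48Bk(1+\ln k)\,p .$$

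Adding the three cases proves the probability bound, since $B=768/\eta$. For the last claim, take $\eta=\min\{1,L^{-1/2}\}$ and
$$m=\Big\lceil\varepsilon^{-2}\Big(4+\sqrt{L+\ln(C(1+L)/\eta)}\Big)^2\Big\rceil.\qquad∎$$

## 3. Single-Arm-Memory Algorithm for $\varepsilon$-KAI

### 3.1 High Level Overview

Two arms with gap $\varepsilon$ can trade places if each is misestimated by $\varepsilon/2$, which has probability about $e^{-m\varepsilon^2}$. A single error of size $\varepsilon$ has probability about $e^{-2m\varepsilon^2}$. For the unordered problem, we arrange that only the second event needs a union bound over $k$ arms.

The first event has many chances to occur only if there are crowded cells on both sides of position $k$. Most arms in a crowded cell are estimated accurately. So if we test a small fraction of the arms in each cell very precisely, a crowded cell supplies enough reliable substitutes for the top arms that were underestimated. Hassidim et al. (2020) use a related idea when they keep a random sample to handle instances with many nearly optimal arms.

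### 3.2 The Algorithm

Fix $\gamma\in(0,1/2]$, let $\Lambda=\max\{\ln(1/\delta),L/2\}$, and put
$$s=\gamma\sqrt\Lambda,\qquad a=\sqrt\Lambda+s,\qquad D=a+7s,\qquad m=\lceil D^2/\varepsilon^2\rceil,$$
$$R=\lceil\Lambda^2\rceil,\qquad\lambda=\lceil2/\gamma^2\rceil,\qquad K=\lceil\lambda/\gamma\rceil .$$
An arm is a *candidate* if its seat $(z,r)$ has $r\le kR$. A cell is *heavy* if at least $R$ arms settle in it.

> **Algorithm 2: Streaming $\varepsilon$-KAI.** Run Algorithm 1 with this $m$ and $\eta=\gamma$. When a candidate $i$ takes seat $(z,r)$, compute a lower estimate $b_i$ before the next arm arrives.
>
> 1. If $K$ divides $r$, *audit* the arm: pull it $\lambda m$ more times, let $X_i$ be $\sqrt m$ times the mean of these rewards, and set $b_i=\max\{z-a,\ \min\{z,X_i-s\}\}$.
> 2. Otherwise, set $b_i=z-a$.
>
> At the end, let $z^*=\theta_{\pi(k)}$.
>
> 3. If there are heavy cells $h\le z^*\le h'$ with $h'-h\le a+2s$, return the $k$ candidates with the largest $b_i$.
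> 4. Otherwise, return $\pi(1),\dots,\pi(k)$.

When $n\varepsilon\ge L^3$, we use a *long-stream variant*. It sets $\Lambda=L/2$, also audits every seat with $r<R$, and always returns the $k$ candidates with the largest $b_i$.

**Theorem 2.** *As $L\to\infty$, $\varepsilon$-KAI can be solved in one pass with a single-arm memory and at most*
$$(1+o(1))\frac n{\varepsilon^2}\max\Big\{\ln\frac1\delta,\ \frac12\ln\frac k\delta\Big\}$$
*pulls in every run. If $n\varepsilon\ge L^3$, then $(1+o(1))\frac n{2\varepsilon^2}\ln\frac k\delta$ pulls suffice. The $o(1)$ terms depend only on $L$.*

The proof is in Appendix A.

## 4. Lower Bounds

**Theorem 3.** *Let $\delta$, $\varepsilon$ and $k/n$ tend to zero. Consider a single-pass algorithm with a single-arm memory that knows $n,k,\varepsilon,\delta$ and succeeds with probability at least $1-\delta$ on every Bernoulli instance. On some instance, its expected number of pulls is at least*

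*(a) $(1-o(1))\frac n{2\varepsilon^2}\ln\frac k\delta$, if it solves $\varepsilon$-KAI;*

*(b) $(1-o(1))\frac n{\varepsilon^2}\ln\frac1\delta$, if it solves $\varepsilon$-KAI and $n\varepsilon\to0$;*

*(c) $(1-o(1))\frac n{\varepsilon^2}\ln\frac k\delta$, if it solves ordered $\varepsilon$-KAI and $n\varepsilon\to0$.*

Parts (a) and (b) match Theorem 2, and part (c) matches Theorem 1. For (b) and (c), the stream consists of pairs of arms with increasing means. Any pair could turn out to be the last good one, so each must be resolved as it passes. The proof is in Appendix B.

## 5. Average Regret and Matroid Constraints

**Theorem 4.** *Take $\eta=1$, so that at most $2mn$ pulls are made in every run.*

*(a) For every $k\le n$ and $\delta$, with probability at least $1-\delta$, the ranking of Algorithm 1 satisfies*
$$\frac1k\sum_{j\le k}(\mu_{(j)}-\mu_{\pi(j)})=O\Bigg(\sqrt{\frac{1+\ln(1/\delta)/k}{m}}\Bigg).$$

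*(b) Suppose the arms are the ground set of a matroid of rank $k$, given by an independence oracle. Let $\mu_1^*\ge\dots\ge\mu_k^*$ be the means in a maximum-weight basis. With a suitable $m=O(L/\varepsilon^2)$, a single-pass, single-arm-memory variant of Algorithm 1 returns a basis $\pi(1),\dots,\pi(k)$ such that, with probability at least $1-\delta$, $\mu_{\pi(j)}\ge\mu_j^*-\varepsilon$ for all $j$.*

Part (a) gives average regret $\varepsilon$ with $O(\frac n{\varepsilon^2}(1+\frac1k\ln\frac1\delta))$ pulls. For $k\le n/2$, this order is optimal even with unrestricted memory (Zhou et al., 2014). Part (b) has the order that Chen et al. (2016) obtain with unrestricted memory, under a somewhat stronger notion of approximate optimality. The proof is in Appendix C.

## 6. Additional Related Work

**Instance-independent arm selection.** With unrestricted memory, the order $nL/\varepsilon^2$ is due to Even-Dar et al. (2002) and Kalyanakrishnan & Stone (2010), and Kalyanakrishnan et al. (2012) prove the lower bound for general $k$. Zhao et al. (2023) show that Sequential Halving has guarantees for all $\varepsilon$ at once. Wang et al. (2024) and Gu et al. (2025) obtain sharp bounds of the form $n\ln(k/\delta)/\mathrm{KL}$ for computing threshold functions from noisy bits. Theorem 3(a) is a selection analogue of these.

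**Instance-dependent streaming.** Assadi & Wang (2022; 2024) and Karpov & Wang (2025) study the passes and memory needed to find the exact best arm with gap-dependent sample complexity. We do not address that problem.

## 7. Conclusion

One visit per arm and a hard budget suffice to produce a ranking that is accurate for every $k$, $\varepsilon$ and $\delta$, with the optimal leading constant. A small number of audits then gives the optimal leading term for $\varepsilon$-KAI. We leave that term open when $k<1/\delta$ and $n\varepsilon$ lies between a constant and $L^3$. Our lower bounds also do not cover the cases where $\delta$, $\varepsilon$ or $k/n$ stays constant.

## A. Proof of Theorem 2

We fix $\gamma$ and assume that $L$, and hence $\Lambda$, is large in terms of $\gamma$ alone. We prove correctness with $(1+O(\gamma))n\Lambda/\varepsilon^2$ pulls. The theorem follows by letting $\gamma$ tend to zero slowly with $L$.

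**Sample complexity.** At most $n/K$ arms are audited. So the number of pulls is at most $(1+2\gamma)mn$, where $m\le(1+8\gamma)^2\Lambda/\varepsilon^2+1$. The long-stream variant adds at most $R(\sqrt m+2)\lambda m=O_\gamma(L^{5/2}/\varepsilon)\,m$ pulls. This is at most $\gamma mn$ when $n\varepsilon\ge L^3$.

**Correctness.** Let $y=\nu_{(k)}$, and call arm $i$ *bad* if $\nu_i<y-D$. Since $D\le\varepsilon\sqrt m$, it suffices to return no bad arm. We use the following terms.

- $W$ is the set of cells in $[y-a-4s,\ y-2s)$. It has $O(\sqrt\Lambda)$ elements.
- A seat $(z,r)$ is *early* if $z\in W$ and $r\le R^2$.
- A *group* is a set $\{i:\lfloor\nu_i\rfloor=v\}$ for an integer $v\in[y-1,y+a]$. It is *large* if it has more than $R^2$ arms, and *small* otherwise.

**Lemma 3.** *For Algorithm 2, the following hold together with probability at least $1-\delta$. For the long-stream variant, the same is true of (E1)–(E4).*

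- *(E1) $U_i\le a$ for all $i\in I^*$.*
- *(E2) No bad candidate has score at least $y-7s$.*
- *(E3) Every audited arm with score in $[y-D,y]$ has $|X_i-\nu_i|\le s$.*
- *(E4) For all $z\in W$ and $N\ge R$, at most $N/\Lambda$ of the seats $(z,1),\dots,(z,N)$ have $|E_\sigma|>s$.*
- *(E5) In every large group, at least half of the arms have $U_i\le s$.*
- *(E6) Every early seat $\sigma$ satisfies $|E_\sigma|+|E_{\sigma'}|\le D$ for every other early seat $\sigma'$. It also satisfies $|E_\sigma|+U_i\le D$ for every arm $i$ in a small group that does not take $\sigma$.*

*Proof.* We show that each event fails with probability $o(\delta)$ as $\Lambda\to\infty$. In both variants $ke^{-2\Lambda}\le\delta$, and therefore $k\psi(a)\le\delta\psi(s)$. Here $\psi(s)$ is exponentially small in $\Lambda$.

(E1) fails with probability at most $4k\psi(a)$, by Lemma 1.

For (E2), a bad arm in a cell $z\ge y-7s$ has error greater than $a+(z-y+7s)$. Lemma 2(a) and (1) bound the failure probability by $3BkR\,\psi(a)$.

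(E3) concerns at most $kR(D+1)$ seats. Audits use fresh rewards, so each fails with probability at most $2e^{-2\lambda s^2}\le2e^{-4\Lambda}$.

For (E4), fix $z$ and $N$, and let $t=\lfloor N/\Lambda\rfloor+1$. By Lemma 2(a), the failure probability is at most
$$\binom Nt(B\psi(s))^t\le(e\Lambda B\psi(s))^t\le e^{-s^2t}\le e^{-\gamma^2N}.$$
The sum over $z\in W$ and $N\ge\Lambda^2$ is $o(e^{-2\Lambda})$.

For (E5), a group of size $N>R^2$ fails with probability at most $2^N(4\psi(s))^{N/2}\le e^{-R^2}$, by independence. There are $O(\sqrt\Lambda)$ groups.

For (E6), a pair of seats fails with probability at most $B^2e^{-(D-2)^2}$, by Lemma 2(a) and (1). For a seat and an arm, split according to $u=\min\{\lfloor U_i\rfloor,\lceil D\rceil\}$. Lemmas 1 and 2(b) bound the failure probability by
$$\sum_{u=0}^{\lceil D\rceil}4\psi(u)\cdot2B\psi(D-u-1)\le8B(D+2)e^{-(D-3)^2}.$$
The number of pairs is polynomial in $\Lambda$, and $(D-3)^2\ge(1+\gamma)\Lambda$. Algorithm 2 has $e^{-\Lambda}\le\delta$, so the total is $o(\delta)$. ∎

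Assume from now on that these events hold. Call a candidate *certified* if $b_i\ge y-D$. Every candidate with score at least $y-2s$ is certified. By (E1), all arms of $I^*$ have score at least $y-a$, so $z^*\ge y-a$.

**Step 1: no bad arm is certified.** By (E2), a bad candidate has score $z<y-7s$, so $z-a<y-D$. To be certified, it must therefore be audited, with $z\ge y-D$ and $X_i-s\ge y-D$. Then (E3) gives $\nu_i\ge y-D$, a contradiction. Hence returning the $k$ largest $b_i$ is correct whenever $k$ candidates are certified.

**Step 2: if $z^*\ge y-2s$ or $W$ contains a heavy cell, then $k$ candidates are certified.** If $z^*\ge y-2s$, then $\pi(1),\dots,\pi(k)$ are certified. So assume $z^*<y-2s$. Fewer than $k$ arms then have score at least $y-2s$, and all of them are certified candidates.

Let $h$ be the most occupied cell of $W$, and let $N\ge R$ be the smaller of its occupancy and $kR$. By (E4), at least $\lfloor N/K\rfloor-N/\Lambda\ge N/(2K)$ of its first $N$ seats hold audited arms with $|E_\sigma|\le s$. By (E3), these arms have $b_i\ge h-3s\ge y-D$, so they are certified.

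If $N=kR$, they number at least $k$. Otherwise, every cell of $W$ holds at most $N$ arms. An arm of $I^*$ with score in $W$ has $|E_\sigma|>2s$. By (E4), there are at most $|W|N/\Lambda\le N/(2K)$ such arms. The remaining arms of $I^*$ have score at least $y-2s$ and are certified. Together with the certified arms of cell $h$, they number at least $k$.

**Step 3: the long-stream variant is correct.** By Step 2, we may assume that $z^*<y-2s$ and that no cell of $W$ is heavy. The arms of $I^*$ with score at least $y-2s$ are certified as before. Every other arm of $I^*$ has a seat $(z,r)$ with $z\in W$ and $r<R$. It is audited, and (E3) gives $b_i\ge\min\{z,\nu_i-2s\}\ge y-D$. So all of $I^*$ is certified.

**Step 4: line 3 of Algorithm 2 is correct.** Let $h,h'$ be as in line 3. By Step 2, we may assume $z^*<y-2s$. If $h'<y-2s$, then $h'\in W$, because $h'\ge z^*\ge y-a$. Otherwise $y-a-4s\le h\le z^*$, so $h\in W$. In both cases Step 2 applies.

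**Step 5: line 4 of Algorithm 2 is correct.** Suppose a bad arm with seat $(z,r)$ is among $\pi(1),\dots,\pi(k)$. We show that the condition of line 3 holds, so line 4 is not reached.

The bad arm is a candidate, so (E2) gives $y-a\le z^*\le z<y-7s$. The set $G=I^*\setminus\{\pi(1),\dots,\pi(k)\}$ is nonempty. Its scores lie in $[y-a,z^*]$, and hence in $W$.

*Case 1: $r>R^2$.* By (E4), at least $r/2$ of the first $r$ arms of cell $z$ have scaled mean at most $z+s<y$. These arms are among the first $k$ of the ranking and lie outside $I^*$, so $|G|\ge R^2/2$. The arms of $G$ occupy at most $a+1$ cells, so one such cell $h$ is heavy. The cells $h$ and $h'=z$ satisfy line 3.

*Case 2: $r\le R^2$.* The seat $(z,r)$ is early. Take $i\in G$. Since $\theta_i\le z$ and $\nu_i\ge y$,
$$E_{z,r}+(\nu_i-\theta_i)>D .$$
By (E6), the seat of $i$ is not early, so the cell $h=\theta_i$ is heavy.

By (E1), $y\le\nu_i<y+a$, so $i$ belongs to a group. Since $U_i\ge\nu_i-\theta_i$, (E6) shows that this group is large. By (E5), at least $R^2/2$ arms have score within $s+1$ of $\nu_i$. Hence some heavy cell $h'$ has $|h'-\nu_i|\le s+1\le2s$. Then $h'\ge y-2s\ge z^*\ge h$, and $h'-h\le a+2s$ by (E1). These cells satisfy line 3. ∎

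## B. Proof of Theorem 3

We may assume that the algorithm halts almost surely on every instance. Fix $\gamma\in(0,1/4]$. We prove each bound with a factor $1-O(\gamma)-o(1)$, which suffices because $\gamma$ is arbitrary. The following change of measure is in the style of Lai & Robbins (1985). Degenne & Koolen (2019) use such arguments for problems with several correct answers.

**Lemma 4.** *Let $P$ and $Q$ be the laws of a run on two Bernoulli instances that differ only on a set $J$ of arms. Suppose that the means of these arms lie in $[\frac12-\gamma,\frac12+\gamma]$ and change by at most $d$. Let $N$ count the pulls of arms in $J$. For $x>0$, put $t=(1-2\gamma)(1-4\gamma^2)x/(2d^2)$. Then every event $A$ satisfies*
$$P(A,\ N\le t)\le e^{(1-\gamma)x}Q(A)+\frac8{\gamma^2x}.$$

*Proof.* Let $\kappa=2d^2/(1-4\gamma^2)$, so that $\kappa t=(1-2\gamma)x$. Each pull in $J$ adds a term to $\ln(dP/dQ)$. Under $P$, its conditional mean is a Bernoulli KL divergence, which is at most $\kappa$. Its absolute value is at most $4d$, so its conditional variance is at most $8\kappa$.

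Apply Chebyshev's inequality to the centered sum of the first $\min\{N,\lfloor t\rfloor\}$ terms. It shows that the uncentered sum exceeds $\kappa t+\gamma x=(1-\gamma)x$ with probability at most $8/(\gamma^2x)$. On the rest of $\{N\le t\}$, we have $dP/dQ\le e^{(1-\gamma)x}$. ∎

**Part (a).** Let $d=(1+\gamma)\varepsilon$. For $H\subseteq[n-1]$, give mean $\frac12+d$ to the arms of $H$ and mean $\frac12$ to the other arms of $[n-1]$. After these arms, continue the run twice, once with a last arm of mean $1$ and once with a last arm of mean $0$. Call the outputs $S_1$ and $S_0$, and let $P_H$ be the joint law. Correctness implies
$$P_H(S_1=H\cup\{n\})\ge1-\delta\ \text{ if }|H|=k-1,\qquad P_H(S_0=H)\ge1-\delta\ \text{ if }|H|=k .$$

Draw $H$ uniformly among the sets of size $k-1$, and draw $j$ uniformly from $[n-1]\setminus H$. Let
$$A_{H,j}=\{S_1=H\cup\{n\},\ j\notin S_0\}.$$
The average of $P_H(A_{H,j})$ is at least $1-\delta-k/(n-k)$.

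For a fixed $H'$ of size $k$, the $k$ events $A_{H'\setminus\{j\},j}$ with $j\in H'$ are disjoint, and each implies $S_0\ne H'$. So the average of $P_{H\cup\{j\}}(A_{H,j})$ is at most $\delta/k=e^{-L}$.

Let $N_j$ count the pulls of arm $j$. By Lemma 4 with $J=\{j\}$ and $x=L$, the average of $P_H(N_j\le t)$ is at most
$$\delta+\frac k{n-k}+e^{-\gamma L}+\frac8{\gamma^2L}=o(1).$$
Hence some $H$ needs at least $(1-o(1))(n-k)t$ expected pulls, where $t=(1-O(\gamma))L/(2\varepsilon^2)$.

**Parts (b) and (c).** For (b), start the stream with $k-1$ arms of mean $1$, and set $q=1$ and $x=\ln(1/\delta)$. For (c), we may assume $k\ge2$, since (b) covers $k=1$. There we use no initial arms, and set $q=\lfloor k/2\rfloor$ and $x=L$. In both cases $\delta/q\le3e^{-x}$.

Fill the rest of the stream with as many *blocks* of $q$ consecutive pairs as fit, and pad it with arms of mean $0$. There are $(1-o(1))n/2$ pairs. Let $d=(1+\gamma)\varepsilon/2$. Pair $p$ has means
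$$\tfrac12+3\varepsilon p+\omega_pd\qquad\text{and}\qquad\tfrac12+3\varepsilon p-\omega_pd .$$
The $\omega_p$ are independent and equal $0,+1,-1$ with probabilities $1-\gamma,\gamma/2,\gamma/2$. Since $n\varepsilon\to0$, these means eventually lie in $[\frac12,\frac12+\gamma]$. Arms in different pairs differ by more than $\varepsilon$, and so do the two arms of a pair with $\omega_p\ne0$.

Fix a block, and replace all later arms by arms of mean $0$. Let $N_p$ count the pulls of pair $p$ in this block. With a single-arm memory, the replacement does not change the joint law of $\omega$ and these counts.

Say that the output *favors* the first arm of a pair if it contains that arm and either omits the second arm or, in (c), lists it later. Otherwise it favors the second arm. A correct output favors the better arm in every pair of the block with $\omega_p\ne0$. In (b), this is because the correct set is then unique. In (c), induction on positions shows that the pairs of the block fill the first $2q$ positions in decreasing order, with the better arm first whenever $\omega_p\neq0$.

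For $p$ in the block and $\tau=\pm1$, let $A_p^\tau$ be the event that both of the following hold:

- the output favors the better arm in every other pair $p'$ of the block with $\omega_{p'}\ne0$;
- in pair $p$, it favors the arm that would be worse if $\omega_p=\tau$.

The $2q$ events $A_p^\tau\cap\{\omega_p=\tau\}$ are disjoint, and each implies an error. A correct output also implies $A_p^{+1}\cup A_p^{-1}$. Therefore
$$\sum_{p,\tau}\Pr(A_p^\tau\mid\omega_p=\tau)\le\frac{2\delta}\gamma,\qquad\Pr(A_p^{+1}\cup A_p^{-1}\mid\omega_p=0)\ge1-\delta .$$
Apply Lemma 4 to pair $p$ for each fixed value of the other $\omega_{p'}$, and average. This gives
$$\frac1q\sum_p\Pr(N_p\le t\mid\omega_p=0)\le\delta+\frac6\gamma e^{-\gamma x}+\frac{16}{\gamma^2x}=o(1),$$
where $t=(1-O(\gamma))\,2x/\varepsilon^2$.

This bound holds for every block. So the original stream needs at least $(1-o(1))(1-\gamma)\,nt/2$ expected pulls on average over $\omega$, and hence for some $\omega$. ∎

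## C. Proof of Theorem 4

**Part (a).** Let $u_j=\nu_{(j)}-\theta_{\pi(j)}$, and let $\sigma_j$ be the seat of $\pi(j)$. For a seat $\sigma=(z,r)$ with $r\le k$, let $d_\sigma$ be the $r$-th smallest of the numbers $|\nu_{(1)}-z|,\dots,|\nu_{(k)}-z|$. Put $Y_\sigma=(E_\sigma-1-d_\sigma)_+$.

The first $k$ positions take an initial segment of the seats in each cell, so $\sum_{j\le k}d_{\sigma_j}\le\sum_{j\le k}|u_j|$. Next, the $j$-th largest of the numbers $\nu_i-U_i$ with $i\in I^*$ is at most both $\nu_{(j)}$ and $\theta_{\pi(j)}$. This gives $\sum_{j\le k}(u_j)_+\le\sum_{i\in I^*}U_i$. Hence
$$\sum_{j\le k}(\nu_{(j)}-\nu_{\pi(j)})=\sum_{j\le k}(u_j+E_{\sigma_j})\le3k+2\sum_{i\in I^*}(U_i-1)_++\sum_{j\le k}Y_{\sigma_j}.\tag{6}$$

By Lemma 1 and independence, $\mathbb E\exp\big(\sum_{i\in I^*}(U_i-1)_+^2\big)\le5^k$. We also have $e^{2Y_\sigma^2}\le1+e^{-2d_\sigma^2}\varphi(E_\sigma)$. Expanding the product over all seats with $r\le k$ and applying Lemma 2(a),
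$$\mathbb E\exp\Big(2\sum_\sigma Y_\sigma^2\Big)\le\prod_\sigma\big(1+Be^{-2d_\sigma^2}\big)\le\exp\Big(B\sum_{j\le k}\sum_ze^{-2(\nu_{(j)}-z)^2}\Big)\le e^{3Bk}.$$
By Markov's inequality, both sums of squares are $O(k+\ln(1/\delta))$ with probability at least $1-\delta$. Apply the Cauchy–Schwarz inequality in (6) and divide by $k\sqrt m$.

**Part (b).** Change line 2 of Algorithm 1 as follows. If arm $i$ is spanned by the settled arms of score at least $z$, drop it without a seat, but still make the deposit of line 3. At the end, run the greedy algorithm on the settled arms in ranked order.

The budget argument is unchanged. Lemma 2 also remains valid, because a dropped arm multiplies the factors of its own cell by at most $1$, so (3) still holds.

The arms that settle in one cell form an independent set, so every seat taken has $r\le k$. Every arm $i$ is spanned by the settled arms of score at least $\nu_i-U_i$. In particular, the output is a basis.

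Let $\Delta=\varepsilon\sqrt m$ and $\nu_j^*=\sqrt m\,\mu_j^*$. With probability at least $1-4k\psi(\Delta/2)$, all arms of the optimal basis have $U_i\le\Delta/2$. The settled arms of score at least $\nu_j^*-\Delta/2$ then have rank at least $j$. So $\pi(j)$ has a seat $(z,r)$ with $z\ge\nu_j^*-\Delta/2$.

If position $j$ fails, then $E_{z,r}>\Delta/2+(z-\nu_j^*+\Delta/2)$. Summing over $j$, $r$ and $z$ with Lemma 2(a) and (1) bounds this probability by $3Bk^2\psi(\Delta/2)$. The two failure probabilities total at most $\delta$ for a suitable $m=O(L/\varepsilon^2)$. ∎
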